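# High probability regret and observed variation in the loss-bandit game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adversarial multi-armed bandit problem with $N$ actions, bounded losses and an adaptive environment. Let $U$ be the sum, over the actions, of the square root of the quadratic variation of the losses *observed* for that action. An algorithm is given whose regret in $n$ rounds is, with probability at least $1-\delta$, of order at most $U\sqrt{\lambda\ln(1+S/U^2)}+N\lambda\ln n$. Here $\lambda$ is of order $\ln(N\ln n/\delta)$, and $S\le Nn$ is the smaller of the quadratic variation of all losses and $N$ times the loss of the best action. The algorithm needs to know neither $U$ nor $S$. A lower bound shows that for small $\delta$ the leading term is optimal, including both logarithms.

## 1 Introduction

In a multi-armed bandit (MAB) problem an algorithm repeatedly picks one of $N$ actions and sees the loss of that action alone. The losses are set by an environment which may react to the earlier picks. The regret compares the total loss of the algorithm with the total loss $L^*$ of the best single action. As the regret is random, one looks for bounds that hold with probability at least $1-\delta$.

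Auer *et al.* [2] proved such a bound by working with gains. Auer and Ottucsák [4] worked with losses, and bounded the regret of their algorithm GREEN.SHIFT by $7\sqrt{nN\ln(N/\delta)}+\frac N2\ln(nN)$. Bacchiocchi *et al.* [5] recently showed that this order is optimal in the worst case.

Better bounds are known for easier losses. Lykouris *et al.* [17] obtained the order $\sqrt{NL^*\ln(N/\delta)}+N\ln(N/\delta)$ with a tuned parameter. Lee *et al.* [16] gave another method and pointed out that it extends to bounds in terms of prediction errors. It uses essentially one learning rate, so that $N$ multiplies the total squared error, and the logarithmic factors are not optimized.

More is known in expectation. The optimal small-loss bound is due to Zhang [20]. Hazan and Kale [11] and Bubeck *et al.* [6] gave bounds in terms of the quadratic variation of an oblivious loss sequence. Closest to our bound are the analyses of Ito [12] and Ito *et al.* [13], which control the pseudo-regret by $\sqrt{\ln n}$ times a sum of square roots of action-wise squared prediction errors.

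However, a pseudo-regret bound does not control the realized regret against an adaptive environment. We give a high probability bound in which each action is charged only for the variation of the losses observed for it, and we determine the logarithmic factors that such a bound must contain. It implies the worst-case order of [4] and, up to an added $\ln\ln n$ in the confidence term, the small-loss order of [17]. It can be smaller than both by a polynomial factor. We do not optimize the absolute constants.

## 2 The model

Let $N\ge2$ and $n\ge3$. In round $t=1,\dots,n$,

1. the environment fixes losses $\ell_{1,t},\dots,\ell_{N,t}\in[0,1]$, using the past and possibly its own randomness,
2. the algorithm draws an action $I_t\in\{1,\dots,N\}$,
3. the algorithm incurs $\ell_{I_t,t}$ and is told this number only.

We write $\mathbb E_t$ for the expectation given everything that precedes the draw of $I_t$, including the losses of round $t$. Put
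$$\widehat L_t=\sum_{s\le t}\ell_{I_s,s},\qquad L_{i,t}=\sum_{s\le t}\ell_{i,s},\qquad L_t^*=\min_iL_{i,t},\qquad R_t=\widehat L_t-L_t^* .$$
The observed and the full variation of action $i$ are
$$V_{i,t}=\min_{\mu\in[0,1]}\sum_{s\le t:\,I_s=i}(\ell_{i,s}-\mu)^2,\qquad Q_{i,t}=\min_{\mu\in[0,1]}\sum_{s\le t}(\ell_{i,s}-\mu)^2 .$$
Our bound is stated in terms of
$$U_t=\sum_{i=1}^N\sqrt{V_{i,t}},\qquad Q_t=\sum_{i=1}^NQ_{i,t},\qquad S_t=\min\{Q_t,NL_t^*\}.$$
The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

## 3 The algorithm

The algorithm GREEN.LEVELS follows the regularized leader on shifted loss estimates. An action is on *level* $j$ when its probability, plus a small offset, is about $2^{-j}$. A pair $(i,j)$ of an action and a level is called a *cell*. Each cell has its own prediction of the loss and its own budget $b_{i,j}$, and there is also a common budget $B$. The budgets determine the curvature of the regularizer on each level. The cost of a round is added both to $B$ and to the budget of the cell played. This lets the analysis choose in hindsight, cell by cell, which budget pays.

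Several ingredients come from earlier work.

- Poor actions get probability zero as in GREEN [1], and the estimates are shifted downwards as in [2, 4].
- The offset $\gamma_t$ is implicit exploration [15, 18], which was combined with zero probabilities in [17, 20].
- Centring an estimate at the last observed loss is from [19], and action-wise learning rates appear in [12, 13, 19].
- The shift $y_{i,t}$ plays the role of the increasing learning rates of [16], in the form of a bias as in [10, 21].
- Tying the regularizer to the accumulated cost is the idea of [9, 14].
- The tilt of the sampling distribution is related to the bias used in [7].

The algorithm is given in Figure 1.

---

**Algorithm GREEN.LEVELS**

Let $\lambda=\ln(15N\ln n/\delta)$.

Initialization: $L'_{i,0}=y_{i,0}=0$, $B_1=N\lambda$ and $b_{i,j,1}=\lambda\mathbb I_{\{2^j>N\}}$ for all $i$ and all $j\ge0$.

For each round $t=1,\dots,n$

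(1) Let $M_t$ be the largest of $\widehat L_{t-1}$ and the numbers $\min_iL'_{i,s}-4B_s$, $1\le s<t$. Let $J_t$ be the least integer with $2^{J_t}\ge\max\{N,\min\{n,M_t\}/\lambda\}$, and let $\gamma_t=2^{-J_t}$.

(2) Let $p_t$ minimize $\langle p,L'_{t-1}\rangle-F_t(p)$ over the probability simplex, where
$$F_t(p)=\sum_{i=1}^N\int_0^{p_i}z_{i,t}(x)\,dx,\qquad z_{i,t}(x)=30\sum_{j=0}^{J_t}\Big(\frac{B_t}{\lambda}+2^jb_{i,j,t}\Big)(4-2^jx)_+ .$$

(3) For each $i$ put $u_{i,t}=p_{i,t}+\gamma_t$, and define the level $j=j_{i,t}$ by $2^{-j}\le u_{i,t}<2^{1-j}$. Put
$$g_{i,t}=\frac{B_t+2^jb_{i,j,t}}{\lambda},\qquad y_{i,t}=\max\{y_{i,t-1},\,4\cdot2^jb_{i,j,t}\}.$$
Let $m_{i,t}$ be the loss observed when $i$ was last played on level $j$, or $0$ if this has not happened.

(4) Put $\alpha_t=\lambda/B_t$ and $d_{i,t}=m_{i,t}-\langle p_t,m_t\rangle$. Draw $I_t$ from $\tilde p_{i,t}=p_{i,t}(1-\alpha_td_{i,t})$.

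(5) Put $r_t=\ell_{I_t,t}-m_{I_t,t}$. Let $X_{i,t}=p_{i,t}r_t/(\tilde p_{i,t}u_{i,t})$ for $i=I_t$, and $X_{i,t}=0$ otherwise. For all $i$ compute
$$\tilde\ell_{i,t}=\frac{p_{i,t}}{u_{i,t}}m_{i,t}+X_{i,t},\qquad \ell'_{i,t}=\tilde\ell_{i,t}-\frac{X_{i,t}^2}{4g_{i,t}}-(y_{i,t}-y_{i,t-1}),\qquad L'_{i,t}=L'_{i,t-1}+\ell'_{i,t}.$$

(6) For the cell played, $(i,j)=(I_t,j_{I_t,t})$, put
$$\kappa_t=\frac{2^jr_t^2}{g_{i,t}}=\frac{\lambda r_t^2}{2^{-j}B_t+b_{i,j,t}},\qquad B_{t+1}=B_t+\kappa_t,\qquad b_{i,j,t+1}=b_{i,j,t}+\kappa_t .$$
The other budgets stay unchanged.

**Figure 1:** Algorithm GREEN.LEVELS for MAB

---

**Theorem 1** *Let $0<\delta<1$ and $\lambda=\ln(15N\ln n/\delta)$. In any environment, with probability at least $1-\delta$, GREEN.LEVELS satisfies for all $t\le n$*
$$R_t\lesssim U_t\sqrt{\lambda\ln\Big(1+\frac{S_t}{U_t^2}\Big)}+N\lambda\ln\Big(2+\frac{L_t^*}{N\lambda}\Big),\tag{1}$$
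*where the first term is $0$ if $U_t=0$.*

Since $\ln(1+x)\le x$, the first term is at most $\sqrt{\lambda S_t}$. In particular $R_n\lesssim\sqrt{N\lambda L_n^*}+N\lambda$.

The bound is better than this when $U_n^2$ is much smaller than $S_n$. If action $i$ is played $n_i$ times and $k=(\sum_i\sqrt{n_i})^2/n$ is the effective number of actions used, then the first term is at most $\sqrt{kn\lambda\ln(1+N/k)}$.

For an example, suppose that always $\ell_{1,t}\le1/2$ and $\ell_{i,t}\ge3/4$ for $i\ge2$. Then $\sum_{i\ge2}n_i\le4R_n$, so $U_n^2\le2n+8NR_n$, and (1) gives $R_n\lesssim\sqrt{n\lambda\ln N}+N\lambda\ln(Nn)$. Here $NL_n^*$, $Q_n$ and $N\sum_iV_{i,n}$ can all be of order $Nn$, so bounds in terms of these quantities give only $\sqrt{Nn}$.

The term $\ln\ln n$ in $\lambda$ need not be paid in the worst case.

**Corollary 1** *There is an algorithm, using only $N$, $n$ and $\delta$, which with probability at least $1-\delta$ satisfies both (1) for $t=n$ and $R_n\lesssim\sqrt{nN\ln(N/\delta)}$.*

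We first record some consequences of the definitions. The sequences $J_t$, $B_t$, $b_{i,j,t}$ and $y_{i,t}$ are nondecreasing, and $0\le j_{i,t}\le J_t$. Since $\alpha_t\le1/2$ and $\langle p_t,d_t\rangle=0$, the vector $\tilde p_t$ is a distribution with $p_{i,t}/2\le\tilde p_{i,t}\le3p_{i,t}/2$. The initial budgets ensure that, for $j=j_{i,t}$,
$$g_{i,t}\ge2^j,\qquad |X_{i,t}|\le\frac{2|r_t|}{u_{i,t}}\le2^{j+1}|r_t|\le2g_{i,t},\qquad \kappa_t\le1 .\tag{2}$$

Put
$$D_t=1+\log_2(2^{J_t}/N),\qquad P_t=B_t+N\lambda D_t .$$
At time $t$, sums over cells run over $1\le i\le N$ and $0\le j\le J_t$. At most $D_t$ integers $j$ satisfy $N\le2^j\le2^{J_t}$, hence $\sum_{i,j}b_{i,j,t}\le P_t$.

We also use
$$\tilde L_{i,t}=\sum_{s\le t}\tilde\ell_{i,s},\qquad A_{i,t}=\tilde L_{i,t}-L'_{i,t},\qquad T_{i,t}=\sum_{s\le t}\frac{p_{i,s}}{u_{i,s}}\ell_{i,s},\qquad T_t=\sum_iT_{i,t},$$
$$\omega_t=\sum_ip_{i,t}d_{i,t}^2,\qquad Y_t=d_{I_t,t}+\frac{\alpha_td_{I_t,t}^2}{5}+\frac{\alpha_t\omega_t}{20},\qquad \Psi_t(S)=U_t\sqrt{\lambda\ln(1+S/U_t^2)} .$$
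Let $E_{i,j,t}$ be the sum of $r_s^2$ over the rounds $s\le t$ in which cell $(i,j)$ is played. Let $V_{i,j,t}$ be the contribution of these rounds to $V_{i,t}$ at the minimizing $\mu$, so that $\sum_jV_{i,j,t}=V_{i,t}$.

The theorem and the corollary are trivial for $n<N$, so assume $n\ge N$. The proof rests on four lemmas, which are proved in the Appendix. The first contains all the probabilistic estimates.

**Lemma 1** *With probability at least $1-\delta$ the following hold for all $t\le n$.*

*(a) For all $i$, $|\tilde L_{i,t}-T_{i,t}|\le A_{i,t}+4B_t$. In particular $L'_{i,t}\le L_{i,t}+4B_t$.*

*(b) $\sum_{s\le t}Y_s\le8B_t$.*

*(c) Both for $S=5Q_t$ and for $S=T_t$ there are numbers $S_{i,j}\ge0$ with $\sum_{i,j}S_{i,j}\le S$ such that, for all cells,*
$$E_{i,j,t}\lesssim\lambda+\min\{V_{i,j,t},\,2^{-j}S_{i,j}\}.$$

The next lemma is the counterpart of [4, Lemma 2] and uses the same idea.

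**Lemma 2** *On the event of Lemma 1 we have $\sum_i\tilde L_{i,t}\lesssim Z_t$ and $T_t\lesssim Z_t$, where*
$$Z_t=N\lambda2^{J_t}+ND_tB_t+\sum_{i,j}2^jb_{i,j,t}.$$

**Lemma 3** *There is an absolute constant $C$ such that always*
$$\widehat L_t\le\min_iL'_{i,t}+\sum_{s\le t}Y_s+\sum_{s\le t}\gamma_s\sum_i\tilde\ell_{i,s}+CP_t .$$

**Lemma 4** *If $S$ and $S_{i,j}$ are as in Lemma 1(c), then*
$$b_{i,j,t}\lesssim\lambda+\sqrt{\lambda2^{-j}S_{i,j}}\qquad\text{and}\qquad P_t\lesssim N\lambda D_t+\Psi_t(S).$$

**Proof of Theorem 1.** We work on the event of Lemma 1. Summation by parts gives
$$\sum_{s\le t}\gamma_s\sum_i\tilde\ell_{i,s}=\gamma_t\sum_i\tilde L_{i,t}+\sum_{s<t}(\gamma_s-\gamma_{s+1})\sum_i\tilde L_{i,s}.$$
Each value $J$ taken by the sequence $J_s$ produces one nonzero coefficient, which is at most $2^{-J}$. By Lemma 2 the sum is at most a constant times
$$\sum_{J:\,N\le2^J\le2^{J_t}}\Big(N\lambda+\frac N{2^J}\Big(1+\log_2\frac{2^J}N\Big)B_t+\sum_i\sum_{j\le J}2^{j-J}b_{i,j,t}\Big)\lesssim P_t .$$
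Lemma 3 and Lemma 1(a),(b) now yield
$$R_t\lesssim P_t.\tag{3}$$

It remains to bound $P_t$. Put $x=\lambda2^{J_t}$ and note that $D_t^2\lesssim x/(N\lambda)$. Apply Lemma 4 with $S=T_t$. By the Cauchy–Schwarz inequality and $\Psi_t(S)\le\sqrt{\lambda S}$,
$$\sum_{i,j}2^jb_{i,j,t}\lesssim Nx+\sqrt{NxT_t},\qquad ND_tB_t\lesssim N^2\lambda D_t^2+ND_t\sqrt{\lambda T_t}\lesssim Nx+\sqrt{NxT_t}.$$
Lemma 2 therefore gives $T_t\lesssim Nx+\sqrt{NxT_t}$, that is, $T_t\lesssim Nx$. By Lemma 4 again, $P_t\lesssim\sqrt{N\lambda x}$.

Lemma 1(a) shows that $M_t\le\max\{\widehat L_t,L_t^*\}$. Together with (3) this gives
$$x\le2\max\{N\lambda,M_t\}\lesssim N\lambda+L_t^*+\sqrt{N\lambda x},$$
so $x\lesssim N\lambda+L_t^*$. Consequently
$$D_t\lesssim\ln\Big(2+\frac{L_t^*}{N\lambda}\Big),\qquad T_t\lesssim NL_t^*+N^2\lambda .$$

The function $\Psi_t$ is nondecreasing and concave, and it vanishes at $0$. Hence it is subadditive, and
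$$\Psi_t(T_t)\lesssim\Psi_t(NL_t^*)+N\lambda,\qquad \Psi_t(5Q_t)\le5\Psi_t(Q_t).$$
Using Lemma 4 with the better of the two choices of $S$, we obtain
$$P_t\lesssim\Psi_t(S_t)+N\lambda\ln\Big(2+\frac{L_t^*}{N\lambda}\Big).\tag{4}$$
The theorem follows from (3) and (4). $\square$

**Proof of Corollary 1.** By [8, Theorem 6.10], for every horizon $n'$ there is an algorithm whose regret against any adaptive environment is $\lesssim\sqrt{n'N\ln(N/\delta)}$ with probability at least $1-\delta/2$. (For short horizons this is trivial.)

Run GREEN.LEVELS with confidence parameter $\delta/2$. The algorithm can compute $P_t$. After the first round $\tau$ with $P_\tau>\rho:=\sqrt{nN\ln(N/\delta)}$, switch to the algorithm of [8] for the remaining rounds. If there is no such round, (3) and (4) give both claims. Otherwise, with the stated probability,
$$R_n\le R_{\tau-1}+1+C\rho\lesssim\rho<P_\tau .$$
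Now apply (4) at time $\tau$, and note that its right-hand side is nondecreasing in $t$. $\square$

## 4 The lower bound

The next theorem shows that the product of the two logarithms in (1) is necessary.

**Theorem 2** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $1\le v\le w\le n$ be integers, and put*
$$H=1+\lfloor\log_4(w/v)\rfloor,\qquad\Lambda=\ln(NH/\delta).$$
*If $v\ge32NH\Lambda$, then for every algorithm there is an environment in which always $U_n^2\le Nv$ and $Q_n\le Nw$, and*
$$\mathbb P\Big(R_n\ge c\sqrt{Nv\,\Lambda\ln(1+w/v)}\Big)>\delta .$$

If also $\delta\le1/\ln n$, then $\Lambda$ and $\lambda$ have the same order. The first term of (1) is then unavoidable, even for an algorithm that is given the bounds on $U_n$ and $Q_n$ in advance. We do not claim that the second term of (1) is optimal in all cases.

The proof combines stages of geometrically growing length, as in Auer and Chiang [3], with an advantage that is withdrawn after a fixed number of plays, as in Bacchiocchi *et al.* [5].

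**Proof of Theorem 2.** Put
$$K=(N-1)H,\qquad k=2\Big\lfloor\frac v{32K}\Big\rfloor,\qquad h=\frac{Kk}2,\qquad\Delta=\sqrt{\frac{\Lambda}{40k}} .$$
Then $v/64\le h\le v/32$, $k\ge\Lambda$, $\Delta\le1/4$ and $\Delta^2h=\Lambda K/80$. So $\Delta h\gtrsim\sqrt{Nv\Lambda\ln(1+w/v)}$, and it suffices to force regret $\Delta h/2$. By taking $\delta_0$ small we may assume that $\Lambda$ exceeds any given absolute constant.

*An auxiliary environment.* Let $t_0=0$ and $t_s=4^{s-1}v$ for $1\le s\le H$, so that $t_H\le w$. Stage $s$ consists of the rounds in $(t_{s-1},t_s]$. Action 1 always has loss $1/2$. Each of the $K$ pairs $(i,s)$ with $i\ge2$ is *marked* independently with probability $1/128$.

In stage $s$ the losses of an action $i\ge2$ are fresh Bernoulli variables. Their mean is $1/2-\Delta$ if $(i,s)$ is marked and $i$ has so far been played fewer than $k$ times in this stage. Otherwise it is $1/2+\Delta$.

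The *transcript* is the list of actions and observed losses up to time $t_H$. Let $\nu_t$ count the plays of actions $i\ge2$ up to time $t$. Let $\tau$ be the first $t\le t_H$ with $\nu_t=h$, or $\infty$ if there is none. Consider the following event $\mathcal E$, which is determined by the transcript.

(i) $\widehat L_t-t/2\ge\Delta(\nu_t-h/2)$ for all $t\le\min\{\tau,t_H\}$.

(ii) $\sum_{t'\le t:\,I_{t'}=i}(\ell_{i,t'}-1/2-\Delta)\le\Delta h$ for all $i\ge2$ and all $t\le\min\{\tau,t_H\}$.

(iii) For all but at most $K/4$ pairs, the sum of $\ell-1/2$ over the first $k$ plays of the pair (all its plays, if there are fewer) is at most $2k\Delta$.

With probability at least $7/8$, at most $K/16$ pairs are marked. In that case at most $h/8$ plays have mean $1/2-\Delta$. The centred observed losses up to $\min\{\tau,t_H\}$ form a martingale with second moment at most $h/4$. By Kolmogorov's maximal inequality it stays above $-\Delta h/8$, except with probability $16/(\Delta^2h)$. These two facts give (i).

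The second moments of the corresponding martingales of the single actions add up to at most $h/4$. So (ii) fails with probability at most $1/(4\Delta^2h)$. A given pair violates the inequality in (iii) with probability at most $1/(4k\Delta^2)=10/\Lambda$, so (iii) fails with probability at most $40/\Lambda$. Thus $\mathbb P(\mathcal E)\ge3/4$ for large $\Lambda$.

We claim that
$$\mathbb P\big(R_t\ge\Delta h/2\ \text{ for some }t\le\min\{\tau,t_H\}\big)>\delta.\tag{5}$$
On $\mathcal E\cap\{\tau\le t_H\}$, (i) gives $R_\tau\ge\Delta h/2$. If this event has probability at least $1/4$, the claim follows. So assume that $\mathcal E\cap\{\tau=\infty\}$ has probability at least $1/2$, and fix a transcript in it.

*A marked pair is overlooked.* There are fewer than $Kk/2$ plays of actions $i\ge2$, so more than $K/2$ pairs are played fewer than $k$ times. At least $K/4$ of these satisfy the inequality in (iii). Call them *open*.

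The likelihood of the transcript is a product of factors each of which depends on at most one mark. Hence the marks are independent given the transcript. Since $\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta$, the likelihood ratio of marked to unmarked for an open pair is at least $e^{-20k\Delta^2}=e^{-\Lambda/2}$. So an open pair is marked with conditional probability at least $e^{-\Lambda/2}/128$. Some open pair is therefore marked with conditional probability at least
$$1-\exp\big(-Ke^{-\Lambda/2}/512\big)\ge1-\exp\big(-\sqrt\delta/1024\big).$$

Condition also on the marks, and let $(i,s)$ be an open marked pair. The unobserved losses of $i$ are now independent Bernoulli variables with means at most $1/2+\Delta$. At least $3t_s/4-k$ of those up to time $t_s$ have mean $1/2-\Delta$. By (ii) and Chebyshev's inequality, with conditional probability at least $3/4$,
$$L_{i,t_s}-\frac{t_s}2\le\Delta t_s+\Delta h-2\Delta\Big(\frac{3t_s}4-k\Big)+\sqrt{t_s}\le-\frac38\Delta t_s+5\Delta h\le-7\Delta h .$$
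Here we used $k\le2h$, $t_s\ge32h$ and $\Delta^2t_s\ge2\Lambda/5\ge64$. With (i) this gives $R_{t_s}\ge6\Delta h$. The probability in (5) is thus at least an absolute constant times $\sqrt\delta$, which exceeds $\delta$ when $\delta_0$ is small.

*The final environment.* Follow the auxiliary environment until the end of the first round $t$ in which $R_t\ge\Delta h/2$, $t=\tau$ or $t=t_H$. Afterwards give every action loss $1/2$, so that the regret no longer changes. By (5), $\mathbb P(R_n\ge\Delta h/2)>\delta$. Taking $\mu=1/2$ in the definitions gives
$$U_n^2\le N\sum_iV_{i,n}\le Nh/4\le Nv,\qquad Q_n\le Nt_H/4\le Nw.\qquad\square$$

## 5 Appendix

### 5.1 Proof of Lemma 1

We start with a maximal inequality. Let $\xi_t$ be determined at the end of round $t$. Let $\Gamma_t\in[\Gamma_-,\Gamma_+]$ be nondecreasing and determined before $I_t$ is drawn, where $\Gamma_\pm$ are positive constants. If $\mathbb E_te^{\xi_t/\Gamma_t}\le1$ for all $t$, then
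$$\mathbb P\Big(\sum_{s\le t}\xi_s>\lambda\Gamma_t\text{ for some }t\le n\Big)\le\Big(1+\ln\frac{\Gamma_+}{\Gamma_-}\Big)e^{-\lambda}.\tag{6}$$
The argument is the one familiar from exponential weights with a varying learning rate. Put $\Gamma_0=\Gamma_-$, $W_t=\exp(\sum_{s\le t}\xi_s/\Gamma_t)$ and $\theta=\Gamma_{t-1}/\Gamma_t$. Then
$$\mathbb E_tW_t\le W_{t-1}^\theta\le\theta W_{t-1}+1-\theta\le W_{t-1}+\ln(1/\theta).$$
So $W_t+\ln(\Gamma_+/\Gamma_t)$ is a nonnegative supermartingale, and Ville's inequality gives (6).

(a) Fix $i$ and a sign, and drop the indices of $X$ and $g$. Take
$$\xi_t=\pm(X-\mathbb E_tX)-\frac{X^2}{4g},\qquad\Gamma_t=\frac{4B_t+y_{i,t}}\lambda\ge4g .$$
By (2), $|X|/\Gamma_t\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E_te^{\xi_t/\Gamma_t}\le e^{\mp\mathbb E_tX/\Gamma_t}\big(1\pm\mathbb E_tX/\Gamma_t\big)\le1 .$$
We have $X-\mathbb E_tX=\tilde\ell_{i,t}-(p_{i,t}/u_{i,t})\ell_{i,t}$. So (a) holds outside the $2N$ resulting events in (6). Its second statement uses $T_{i,t}\le L_{i,t}$.

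(b) The tilt gives $\mathbb E_td_{I_t,t}=-\alpha_t\omega_t$ and $\mathbb E_td_{I_t,t}^2\le3\omega_t/2$. Hence $\mathbb E_tY_t\le-\alpha_t\omega_t/2$. Moreover $|Y_t|\le1.1|d_{I_t,t}|+\omega_t/40$, so $\mathbb E_tY_t^2\le4\omega_t$. From $e^x\le1+x+x^2$ for $x\le1$ we get
$$\mathbb E_te^{\alpha_tY_t/8}\le1-\frac{\alpha_t^2\omega_t}{16}+\frac{4\alpha_t^2\omega_t}{64}=1 .$$
Apply (6) with $\xi_t=Y_t$ and $\Gamma_t=8B_t/\lambda$.

(c) Fix a cell $(i,j)$ and any sequence $\mu_s\in[0,1]$, and put
$$\zeta_s=\mathbb I_{\{I_s=i,\ j_{i,s}=j\}}(\ell_{i,s}-\mu_s)^2 .$$
If $s'<s$ are consecutive plays of the cell, then
$$r_s=(\ell_{i,s}-\mu_s)+(\mu_s-\mu_{s'})+(\mu_{s'}-\ell_{i,s'}).$$
The first play has $r_s^2\le1$. Therefore
$$E_{i,j,t}\le1+6\sum_{s\le t}\zeta_s+3\sum_{1<s\le t}|\mu_s-\mu_{s-1}|.\tag{7}$$
Taking for $\mu_s$ the minimizer in $V_{i,t}$ gives $E_{i,j,t}\le1+6V_{i,j,t}$.

Now let $\mu_s$ be determined before $I_s$ is drawn. As $e^\zeta\le1+2\zeta$ on $[0,1]$, (6) applies to $\xi_s=\zeta_s-2\mathbb E_s\zeta_s$ with $\Gamma_s=1$. On level $j$ we have $\tilde p_{i,s}\le3\cdot2^{-j}p_{i,s}/u_{i,s}$. So, except with probability $e^{-\lambda}$, for all $t\le n$,
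$$\sum_{s\le t}\zeta_s\le\lambda+6\cdot2^{-j}\sum_{s\le t:\,j_{i,s}=j}\frac{p_{i,s}}{u_{i,s}}(\ell_{i,s}-\mu_s)^2.\tag{8}$$
With $\mu_s=0$, (7) and (8) prove the case $S=T_t$, with $S_{i,j}=\sum_{s\le t:\,j_{i,s}=j}(p_{i,s}/u_{i,s})\ell_{i,s}$.

For the other case let $\bar\ell_s=L_{i,s}/s$. For $s\ge2$ we have the elementary identities
$$Q_{i,s}-Q_{i,s-1}=s(s-1)(\bar\ell_s-\bar\ell_{s-1})^2=\frac s{s-1}(\ell_{i,s}-\bar\ell_s)^2 .$$
They give $\sum_{s\le t}(\ell_{i,s}-\bar\ell_s)^2\le Q_{i,t}$ and, by the Cauchy–Schwarz inequality,
$$\sum_{2^j<s\le t}|\bar\ell_s-\bar\ell_{s-1}|\le\sqrt{2^{-j}Q_{i,t}} .$$
Take $\mu_s=0$ for $s<2^j$ and $\mu_s=\bar\ell_s$ otherwise. The rounds $s<2^j$ add at most $6$ to the right-hand side of (8), and the jump of $\mu$ at $2^j$ is at most $1$. Hence $E_{i,j,t}\lesssim\lambda+2^{-j}S_{i,j}$ with
$$S_{i,j}=\sum_{s\le t:\,j_{i,s}=j}(\ell_{i,s}-\bar\ell_s)^2+\sqrt{2^jQ_{i,t}}\ \mathbb I_{\{2^j\le Q_{i,t}\}} .$$
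Summing a geometric series gives $\sum_jS_{i,j}\le5Q_{i,t}$.

It remains to add the failure probabilities. We have $\lambda\ge3$, $2^{J_t}\le2n$, $N\lambda\le B_t\le N\lambda+n$ and $b_{i,j,t}\le\lambda+n$. So in (a) and (b) we can take $\Gamma_+/\Gamma_-\le n^2$, and each of these $2N+1$ events has probability at most $3e^{-\lambda}\ln n$. At most $2+\log_2n\le3.3\ln n$ levels can occur, and (8) is used twice for each cell. The total is at most $15Ne^{-\lambda}\ln n=\delta$. $\square$

### 5.2 Proof of Lemma 2

If cell $(i,j)$ is played in round $s$, then (2) gives $X_{i,s}^2/(4g_{i,s})\le2^j\kappa_s$. Together with the definition of $y_{i,t}$ this yields
$$A_{i,t}\le2^{J_t}+5\sum_{j\le J_t}2^jb_{i,j,t}.\tag{9}$$

Let $\tau\le t$ be the last round with $p_{i,\tau}>0$. It exists because $p_1$ is uniform. For $\tau<s\le t$ we have $\tilde\ell_{i,s}=0$, so
$$\tilde L_{i,t}=L'_{i,\tau-1}+A_{i,\tau-1}+\tilde\ell_{i,\tau}\le L'_{i,\tau-1}+A_{i,t}+3\cdot2^{J_t}.$$

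Since $p_\tau$ is a minimizer and $p_{i,\tau}>0$, for every $k$
$$L'_{i,\tau-1}-z_{i,\tau}(p_{i,\tau})\le L'_{k,\tau-1}-z_{k,\tau}(p_{k,\tau})\le L'_{k,\tau-1}.$$
Hence $L'_{i,\tau-1}\le M_\tau+4B_\tau+z_{i,\tau}(0)$. By Lemma 1(a), $M_\tau\le n$, and so $M_\tau\le\lambda2^{J_\tau}$. Since $J_t+1=D_t+\log_2N\lesssim\lambda D_t$, we also have
$$z_{i,\tau}(0)\lesssim D_tB_t+\sum_{j\le J_t}2^jb_{i,j,t}.$$
Summing over $i$ gives $\sum_i\tilde L_{i,t}\lesssim Z_t$. The bound on $T_t$ follows from Lemma 1(a) and (9). $\square$

### 5.3 Proof of Lemma 3

*The regularized leader.* Let $\Phi_s(L)=\min_p\{\langle p,L\rangle-F_s(p)\}$, with $F_0=0$ and $p$ ranging over the simplex. Put
$$\mathcal D_{i,s}(q)=\int_{p_{i,s}}^q\big(z_{i,s}(p_{i,s})-z_{i,s}(x)\big)dx,\qquad\sigma_s=\max_p\Big\{\langle p_s-p,\ell'_s\rangle-\sum_i\mathcal D_{i,s}(p_i)\Big\}.$$
The optimality of $p_s$ gives
$$\langle p,L'_{s-1}\rangle-F_s(p)\ge\Phi_s(L'_{s-1})+\sum_i\mathcal D_{i,s}(p_i).$$
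It follows that
$$\Phi_s(L'_s)\ge\Phi_{s-1}(L'_{s-1})-\max_p(F_s-F_{s-1})(p)+\langle p_s,\ell'_s\rangle-\sigma_s .$$

The function $F_s$ is a combination of the fixed nonnegative functions
$$\sum_i\int_0^{p_i}(4-2^jx)_+dx\le\min\{4,8N2^{-j}\}\qquad\text{and}\qquad2^j\int_0^{p_i}(4-2^jx)_+dx\le8 .$$
Their coefficients, $30(B_s/\lambda)\mathbb I_{\{j\le J_s\}}$ and $30b_{i,j,s}\mathbb I_{\{j\le J_s\}}$, are nondecreasing in $s$. As $\sum_j\min\{4,8N2^{-j}\}\lesssim\lambda$, we get $\sum_{s\le t}\max_p(F_s-F_{s-1})(p)\lesssim P_t$. Also $\Phi_t(L'_t)\le\min_iL'_{i,t}$, because $F_t\ge0$. Hence
$$\sum_{s\le t}\big(\langle p_s,\ell'_s\rangle-\sigma_s\big)\le\min_iL'_{i,t}+CP_t.\tag{10}$$

*One round.* Drop the time index, and write $I=I_s$, $\ell=\ell_{I_s,s}$ and $\eta_i=y_{i,s}-y_{i,s-1}$. Subtracting $\ell$ from every coordinate of $\ell'$ does not change $\sigma$. The new coordinates are
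$$x_i=e_i+X_i'-\eta_i,\qquad e_i=\frac{p_i}{u_i}m_i-\ell,\qquad X_i'=X_i-\frac{X_i^2}{4g_i}.$$
Let $j=j_i$ and $c_i=B/\lambda+2^jb_{i,j}$, so that $c_i\ge g_i\ge1$ and $c_i\ge1/\alpha$. We have $|e_i|\le1$, $|X_i'|\le\frac32|X_i|\le3c_i$ and $0\le\eta_i\le4c_i$. Thus $|x_i|\le8c_i$.

On $[0,4\cdot2^{-j}]$ the slope of $z_i$ is at most $-30\cdot2^jc_i$, and $p_i<2\cdot2^{-j}$. So the concave function $q\mapsto(p_i-q)x_i-\mathcal D_i(q)$ has derivative at most $8c_i-60c_i<0$ at $q=4\cdot2^{-j}$. Its maximum over $q\ge0$ is therefore attained in that interval, where $\mathcal D_i(q)\ge15\cdot2^jc_i(q-p_i)^2$. This maximum is at most $2^{-j}x_i^2/(60c_i)$. Using $x_i^2\le3(e_i^2+X_i'^2+\eta_i^2)$ and (2), we obtain
$$\sigma\le\frac\alpha{20}\sum_iu_ie_i^2+\frac\kappa2+\frac15\sum_i2^{-j_i}\eta_i .$$

By convexity, $u_ie_i^2\le p_i(m_i-\ell)^2+\gamma\ell^2$. Since $\ell-\langle p,m\rangle=d_I+r$,
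$$\sum_iu_ie_i^2\le\omega+2d_I^2+2r^2+N\gamma\ell .$$

Next we compare $\ell$ with $\langle p,\ell'\rangle$. We have $\sum_iu_i\tilde\ell_i=\langle p,m\rangle+r/(1-\alpha d_I)$, so
$$\ell-\sum_iu_i\tilde\ell_i=d_I-\frac{\alpha d_Ir}{1-\alpha d_I}\le d_I+\frac{\alpha d_I^2}{10}+10\alpha r^2 .$$
By (2), $p_IX_I^2/(4g_I)\le\kappa$, so
$$\sum_iu_i\tilde\ell_i\le\langle p,\ell'\rangle+\kappa+2\sum_i2^{-j_i}\eta_i+\gamma\sum_i\tilde\ell_i .$$
Finally, $b_{i,j}\le B$ implies $\alpha r^2\le2\kappa$. Adding these estimates gives
$$\ell\le\langle p,\ell'\rangle-\sigma+Y+\gamma\sum_i\tilde\ell_i+22\kappa+3\sum_i2^{-j_i}\eta_i+N\gamma\ell.\tag{11}$$

*Summation.* We bound the sums over $s\le t$ of the last three terms of (11).

First, $\sum_{s\le t}\kappa_s\le B_t$.

Second, the increments of $y_i$ made while $i$ is on level $j$ add up to at most the value of $y_i$ after the last positive one. This value is at most $4\cdot2^jb_{i,j,t}$. Hence
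$$\sum_{s\le t}\sum_i2^{-j_{i,s}}\eta_{i,s}\le4\sum_{i,j}b_{i,j,t}\le4P_t .$$

Third, $\widehat L_{s-1}\le\lambda2^{J_s}$ for every $s$, so the rounds with $J_s=J$ have total loss at most $\lambda2^J+1$. At most $D_t$ values of $J$ occur, which gives $\sum_{s\le t}N\gamma_s\ell_{I_s,s}\le2N\lambda D_t$.

Summing (11) over $s\le t$ and applying (10) proves the lemma. $\square$
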